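# Counterfactual Replay Cannot Break the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A manager who has recorded last month's demand can work out what any other ordering plan would have earned. Such counterfactual replay is available whenever the randomness in a decision making process is observable and unaffected by the actions. It has remained open whether, with this structure and a simulator, one can plan at a cost polynomial in the horizon $T$, the number $m$ of controlled states and the number $K$ of actions. In this paper, we show that one cannot. With $m=O(T)$ and $K=O(T^2)$, every algorithm needs $2^T$ replayed episodes to reach constant accuracy. More generally, for $m\ge 10T$ and $K\ge 100T^2$, the optimal number of episodes lies between $(c\log K/\log(10T))^T$ and $(C\log(mK))^T$. With fewer states, the exponent of $T$ must grow linearly in $m$, and three states already rule out a bound polynomial in $T$ and $K$. Finally, we show that multistage stochastic linear programs with decision-independent randomness are PSPACE-hard to approximate, a case left open by Dyer and Stougie, and that online matching with correlated arrivals needs $\exp(\Omega(\varepsilon^{-1/3}))$ simulations per decision.

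## 1 Introduction

Would a larger order have prevented the stock-out? Would another schedule have met the deadline? If demand and job arrivals do not depend on our choices, a single recorded episode answers every question of this kind. This observation underlies policy search with fixed scenarios [1], counterfactually guided reinforcement learning [2] and hindsight learning in Markov decision processes (MDPs) with exogenous inputs [3].

In general MDPs, planning with a simulator takes time exponential in the horizon, because a reward can be hidden behind one of $K^T$ action sequences [4]. Replay removes that obstacle, since one episode evaluates all the sequences. If the actions control only a few states, even the best sequence in hindsight is easy to find. The question is whether a good *policy*, which must act before it sees the future, is then easy to find as well.

There is evidence on both sides. Shapiro and Nemirovski [5] argued that multistage problems with decision-independent noise are intractable, but the supporting lower bounds concern one method, sample average approximation [6]. Dyer and Stougie [7] proved PSPACE-hardness only when decisions can change the distribution of the noise. In the other direction, Chen and Goldberg [8] solve optimal stopping to any fixed accuracy in time polynomial in $T$, and they ask for lower bounds. Cetin et al. [9] obtain a horizon-free cost per decision for online packing, and they note that the literature disagrees on whether an exponential dependence on $T$ is unavoidable in general.

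We settle the question in a model that draws on Tsirtsis and Gomez-Rodriguez [10]. They recover the noise of an episode and thereby turn it into a deterministic *counterfactual MDP*. They prove that optimizing over this MDP is NP-hard using a state that accumulates a sum and is compared with a target at the end. We take their counterfactual MDP as the unit of information given to the planner, and our hard instances run a similar accumulator over a small finite field, revealing each coefficient only after the action is chosen. This makes the hindsight problem trivial and moves all the difficulty to the policy. Appendix A discusses further related work, including the tools we borrow from secret sharing and interactive proofs.

**Our contributions.**

(i) We prove lower bounds for all algorithms with replay. At constant accuracy, they give $2^T$ episodes for problems of polynomial size, $(T/m)^{\Omega(m)}$ episodes for $m\le T$ states, and a superpolynomial bound for three states.

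(ii) We give a planner that uses $(C\log(mK))^T\varepsilon^{-3}$ episodes. Together with (i), this shows that the optimal branching factor is logarithmic in the number of actions.

(iii) We prove PSPACE-hardness for multistage stochastic linear programs with independent random right-hand sides, and an exponential lower bound in the accuracy for online matching.

## 2 A Causal Model of Decision Making with Exogenous Inputs

The *inputs* $U_0,\dots,U_{T-1}$ follow an arbitrary joint distribution that is unaffected by the actions. We write $H_t=(U_0,\dots,U_{t-1})$. The *controlled state* $X_t$ belongs to a set of size $m\ge2$ and starts at a known $x_0$. At time $t$, the decision maker observes $X_t$ and $H_t$ and chooses one of $K\ge2$ actions $A_t$. Then $U_t$ is drawn, the state becomes
$$X_{t+1}=g_t(X_t,A_t,H_{t+1}),$$
and a reward $r_t(X_t,A_t,H_{t+1})\ge0$ is paid. From any state and time, the remaining rewards sum to at most one. The optimal values satisfy $V_T=0$ and
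$$Q_t(x,a,H_t)=\mathbb E\big[r_t(x,a,H_{t+1})+V_{t+1}(g_t(x,a,H_{t+1}),H_{t+1})\mid H_t\big],\qquad V_t=\max_a Q_t .$$
We write $V^*=V_0(x_0)$. A planner knows neither the distribution of the inputs nor the functions $g_t,r_t$. It learns about them as follows.

**Definition 1.** In a *replay query*, the planner chooses a history $H_t$, and a simulator draws the remaining inputs from their conditional distribution. The planner receives $H_T$ and the *counterfactual MDP* of this episode, that is, the values $g_s(x,a,H_{s+1})$ and $r_s(x,a,H_{s+1})$ for all $s$, $x$ and $a$.

**On the strength of replay.** One query determines the outcome of every action sequence in the episode. In particular, it determines the counterfactually optimal sequence under any limit on the number of changed actions. It also answers any one call to a generative model for the MDP with state $(X_t,H_t)$. Our lower bounds therefore apply to these weaker forms of access.

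## 3 Problem statement

We consider two tasks. In *estimation*, the planner must return $V^*$ to within $\varepsilon$ with probability at least $3/4$. In *control*, it must play one episode with expected total reward at least $V^*-\varepsilon$, and it may make queries before each action.

Let $N=N(m,K,T,\varepsilon)$ be the smallest total query budget with which some randomized planner succeeds on every instance. Computation is free. Every bound on $N$ below holds for both tasks.

**Theorem 1.** *Let $\varepsilon\le1/4$, let $q$ be a power of two with $2\le q<m$, and let $d\ge1$ and $1\le h\le T$ be integers. Suppose that either $K\ge q^{16d}$, or $d=1$, $q\ge4$ and $K\ge q^2$. If*
$$\lfloor T/h\rfloor\, e^{-3h/q}\ge4\varepsilon, \tag{1}$$
*then $N\ge(d+1)^h$. This holds even if the inputs are known to be independent and uniform.*

Different choices of $q$, $d$ and $h$ give the following bounds.

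**Corollary 2.**

(a) *If $m\ge10T$, $K\ge100T^2$ and $\varepsilon\le1/8$, then*
$$N\ge\max\Big\{2,\ \frac{\log K}{16\log(10T)}\Big\}^{T}.$$

(b) *If $5\le m\le T$, $K\ge m^2$ and $\varepsilon\le1/8$, then*
$$N\ge\tfrac12\min\Big\{2^T,\ \Big(\frac{T}{m\varepsilon}\Big)^{m/35}\Big\}.$$

(c) *If $m=3$, $K=T$ and $\varepsilon=1/4$, then $N\ge T^{\Omega(\log\log T)}$.*

(d) *If $m\ge3$, $K\ge2^{16}$ and $\varepsilon\le18^{-T}$, then $N\ge(\frac1{16}\log_2K)^T$.*

The simplest case conveys the idea; all proofs are in Appendix B. Let states and actions lie in the field $\mathbb F_q$, let each input be a uniform nonzero element, and set
$$X_{t+1}=X_t+A_tU_t .$$
A hidden target follows the same equation. It starts at a secret point and uses its own action at every history, drawn at random once and for all. The reward is one if the state equals the target at time $T$.

If the state starts at the secret, the optimal policy copies the target and always wins. Otherwise, each step closes the gap with probability at most $1/(q-1)$, because the action precedes the input. For $q\gg T$, the value is therefore either one or nearly zero.

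In hindsight the two cases look alike, since changing the last action wins every episode. A query reveals only the final target for one input sequence. To learn the target at some history, the planner needs the targets after two different next inputs. To learn each of those it needs two more, and so on for $T$ steps.

## 4 Planning with a logarithmic branching factor

Although replay does not remove the exponential, it lets one sampled input serve all $mK$ state-action pairs. We combine this with a multilevel Monte Carlo recursion [11, 12].

The procedure $\mathrm{Est}(t,H,l)$ returns an estimate of the whole vector $V_t(\cdot,H)$ at precision level $l$. Let $B=\lceil360e\ln(mK)\rceil$. Every call uses fresh randomness.

1. If $t=T$ or $l=0$, return the zero vector.
2. For each $j=0,\dots,l$, make $B\,5^{l-j}$ queries at $H$. From each query, take the next history $H'$ and form the table
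$$D_j(x,a)=\begin{cases}r_t(x,a,H') & j=0,\\ \big[\mathrm{Est}(t+1,H',j)-\mathrm{Est}(t+1,H',j-1)\big]\big(g_t(x,a,H')\big)& j\ge1.\end{cases}$$
The two recursive calls are shared by all pairs $(x,a)$.
3. Let $\hat Q$ be the sum over $j$ of the averages of these tables. Return $\max_a\hat Q(\cdot,a)$, clipped to $[0,1]$.

For control, the planner acts greedily with respect to $\hat Q$ at each step.

**Theorem 3.** *There is an absolute constant $C$ such that $N\le(C\log(mK))^T\varepsilon^{-3}$ for all $m,K\ge2$, $T\ge1$ and $\varepsilon\in(0,1]$.*

For fixed $T$, $m\ge10T$ and $\varepsilon\le1/8$, Corollary 2(a) and Theorem 3 give $N=\Theta((\log K)^T)$. For growing $T$, with $10T\le m\le K$ and $K\ge100T^2$, they determine the branching factor $N^{1/T}$ up to a factor $O(\log T)$. At accuracy $\varepsilon=18^{-T}$, Corollary 2(d) removes this factor: $N^{1/T}=\Theta(\log K)$, with absolute constants, whenever $3\le m\le K$ and $K\ge2^{16}$.

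## 5 Consequences for stochastic programming and online matching

With few controlled states, the distribution of the state can be written explicitly as a vector of linear programming variables. Our lower bound then applies to *multistage stochastic linear programs*, in which the variables of each stage may depend only on the data revealed so far. The difficulty also persists when nothing is hidden from the planner.

**Theorem 4.** *Fix $\eta\in(0,1)$. Consider multistage stochastic linear programs with variables in $[0,1]$, deterministic constraint and objective coefficients in $\{0,\pm1\}$, and random right-hand sides whose distribution does not depend on the decisions. The task is to distinguish optimal value $1$ from optimal value at most $\eta$.*

(a) *Given a conditional sampler, succeeding with probability $3/4$ takes at least $2^T$ samples on programs with $T+1$ stages and $\mathrm{poly}(T)$ variables and constraints.*

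(b) *For explicitly given programs, the task is PSPACE-hard, even if the random right-hand sides are independent fair bits.*

*In both parts, every feasible partial solution extends to a feasible solution.*

For online packing with $n$ correlated arrivals, Cetin et al. [9] come within $\varepsilon n$ of the optimal online policy using $\exp(\mathrm{poly}(1/\varepsilon))$ simulations per decision. This form of dependence is necessary, already for matching.

**Theorem 5.** *There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$ and for arbitrarily large $n$. Consider unweighted online bipartite matching with $n$ correlated arrivals, each with at most three neighbors, and observable side information. Suppose an algorithm draws at most $\exp(c\varepsilon^{-1/3})$ conditional sample paths per arrival. Then, on some instance, its expected matching size is more than $\varepsilon n$ below that of the optimal online policy. This holds even if the algorithm may match fractionally.*

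## 6 Conclusions

We have shown that knowing every counterfactual outcome of every simulated episode does not make planning tractable, even when the actions control few states and the hindsight problem is trivial. Efficient methods based on hindsight must therefore use further structure, as those for optimal stopping do.

Two quantitative questions remain. At constant accuracy, our bounds on the branching factor differ by a factor $O(\log T)$. For $m$ much smaller than $T$, we do not have an upper bound that matches Corollary 2(b).

## A Further related work

**Planning by simulation.** Sparse sampling [4] and sample average approximation [5] use a branching factor that grows polynomially with $1/\varepsilon$. Multilevel methods avoid this for Bellman equations [12] and scalar nested expectations [13]. Theorem 3 applies such a recursion to the vector of values of all controlled states.

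**Hardness of stochastic optimization.** Approximating the optimal policy is known to be PSPACE-hard in several models [14, 15]. In those models, the actions control exponentially many configurations, so the problem has no evident formulation as a small linear program.

**Secret sharing and interactive proofs.** Our hidden target is a threshold secret sharing scheme [16] composed recursively [17]. Mossel and Peres [18] used secret sharing to study broadcasting on trees. The argument that a wrong state stays wrong is the soundness argument of the sum-check protocol [19], which Meir [20] extended to general codes. Exponential query bounds for sums that this protocol can verify appear in [21, 22], and they are the closest analogues of Corollary 2(a) that we know. Theorem 4(b) uses the protocol of Shamir [23] and Shen [24]. What we add there is the observation that the prover influences only one field element of the verifier's memory between rounds, which allows a reduction to linear programming.

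## B Proofs

### B.1 Proof of Theorem 1

We first replace the scalar inputs of Section 3 by vectors. Let $\gamma=3/(2q)$. Call $v_1,\dots,v_n\in\mathbb F_q^r$, with $n\ge d$, a *$d$-design* if:

- **(D1)** any $d$ of the vectors are linearly independent;
- **(D2)** for every $b\in\mathbb F_q^r$ and $c\ne0$, at most $\gamma n$ indices $u$ satisfy $\langle b,v_u\rangle=c$.

**Lemma 6.** *A $d$-design exists with $r=15d$. If $q\ge4$, a $1$-design exists with $r=1$.*

*Proof.* For the second claim, take the $q-1$ nonzero field elements and note that $1/(q-1)\le\gamma$.

For the first, draw $n=12q^2(r+2)\le204dq^2$ vectors independently and uniformly. Condition (D2) is trivial for $b=0$. For $b\neq0$, the count in (D2) is binomial with mean $n/q$. By the Chernoff and union bounds, (D2) fails with probability at most $q^{r+1}e^{-n/(12q)}<1/q\le1/2$.

A given set of $d$ vectors is dependent with probability at most $q^{d-r}$. Since $204e<q^{10}$, we have $\binom nd\le(en/d)^d\le q^{12d}$. Hence (D1) fails with probability at most $q^{-2d}\le1/4$. Some draw therefore satisfies both conditions. ∎

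Fix a design and consider the $n$-ary tree of depth $h$. To *share* a secret $s\in\mathbb F_q$, give each internal node $w$ an independent uniform vector $b_w\in\mathbb F_q^r$ and label the nodes by
$$y_\varnothing=s,\qquad y_{wu}=y_w+\langle b_w,v_u\rangle .$$

**Lemma 7.** *If an adaptive randomized algorithm reads fewer than $(d+1)^h$ leaf labels, the distribution of its transcript does not depend on $s$.*

*Proof.* First consider a fixed set $\Lambda$ of fewer than $(d+1)^h$ leaves, and use induction on $h$. For $h=0$, the set is empty.

For $h\ge1$, call a child of the root *heavy* if its subtree contains at least $(d+1)^{h-1}$ leaves of $\Lambda$. There are at most $d$ heavy children, so by (D1) their labels are jointly uniform, whatever $s$ is. Given the labels of all children, the subtrees are independent. By induction, the labels read below any other child have a distribution that does not depend on that child's label. Thus the distribution of $(y_w)_{w\in\Lambda}$ does not depend on $s$.

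Now fix the coins of an adaptive algorithm. A possible transcript specifies a set of leaves and their labels, and it occurs exactly when those leaves have those labels. Its probability is therefore independent of $s$. ∎

**The instances.** Let $k=\lfloor T/h\rfloor$. The process consists of $k$ blocks of $h$ steps. Each block has its own secret and its own independently shared tree, which are fixed parts of the instance. The inputs are independent and uniform on $\{1,\dots,n\}$, so the inputs of a block trace a path from the root of its tree to a leaf.

The states are $\mathbb F_q\cup\{\bot\}$, where $\bot$ is absorbing and $x_0=0$. An action is a pair $(\hat s,a)\in\mathbb F_q\times\mathbb F_q^r$, and it moves a state $x\neq\bot$ to $x+\langle a,v_{U_t}\rangle$. There are two additional rules.

- In the last step of a block, the result is compared with the label of the leaf reached. The state becomes $0$ if they agree and $\bot$ otherwise.
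- For the control task only, in the first step of a block, $x$ is replaced by the guess $\hat s$ before the addition. In every other case, $\hat s$ is ignored.

The only reward is one unit, paid at the last step if the final state is not $\bot$.

We use $q+1\le m$ states and, by Lemma 6, $q^{r+1}\le K$ actions. We pad with unreachable states, duplicate actions and idle steps. The leaf labels are the only unknown part of the instance, and a replay query reveals one of them per block.

**A wrong state stays wrong.** Suppose the process is at node $w$ with state $x\in\mathbb F_q$. The gap $x-y_w$ changes by $\langle a-b_w,v_{U_t}\rangle$. The input $U_t$ is independent of the instance, the past and the current action. By (D2), a nonzero gap therefore becomes zero with conditional probability at most $\gamma$. Consequently, even for a controller that knows the instance, a block that starts with a nonzero gap ends in $\bot$ with conditional probability at least
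$$\sigma=(1-\gamma)^h\ge e^{-3h/q}.$$
Here we used $-\ln(1-\gamma)\le2\gamma$ for $\gamma\le3/4$. By (1), $k\sigma\ge4\varepsilon$.

**Estimation.** If all secrets are $0$, playing $a=b_w$ at each node $w$ gives $V^*=1$. If all secrets are $1$, then
$$V^*\le(1-\sigma)^k. \tag{2}$$
This is at most $e^{-4\varepsilon}<1-2\varepsilon$, since $\varepsilon\le1/4$.

Suppose the planner makes fewer than $(d+1)^h$ queries. Change the secrets from $0$ to $1$ one block at a time. By Lemma 7, with the other trees and the simulator's draws treated as coins, no change affects the distribution of the output. The sets of correct outputs in the two cases are disjoint, so they cannot both have probability $3/4$.

**Control.** Draw the secrets independently and uniformly. A policy that knows the instance guesses each secret and then plays $b_w$, so $V^*=1$.

Consider a planner with fewer than $(d+1)^h$ queries, and fix a block. Treat the other trees, the simulator's draws and the real inputs of earlier blocks as coins. These coins and the planner's transcript determine its guess for this block and whether it has avoided $\bot$ so far. By Lemma 7, they are jointly independent of this block's secret. Given that the planner has avoided $\bot$, its guess is thus wrong with probability $1-1/q$. Its expected reward, averaged over instances, is at most
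$$\big(1-(1-1/q)\sigma\big)^k. \tag{3}$$
This is at most $e^{-2\varepsilon}<1-\varepsilon$, so the planner fails on some instance. ∎

One may also append each leaf label to the last input of its block. The same proof then applies when the dynamics and rewards are known and only the input distribution is unknown, as in [3].

### B.2 Proof of Corollary 2

Since $\lfloor T/h\rfloor\ge T/(2h)$ and $h\le(q/3)e^{3h/q}$, condition (1) holds whenever $1\le h\le T$ and
$$h\le\frac q6\ln\frac{3T}{8q\varepsilon}. \tag{4}$$

(a) Take $h=T$ and a power of two $q\in[5T,10T)$. Then (1) holds because $e^{-3/5}>1/2$. Take $d=\max\{1,\lfloor\frac1{16}\log_qK\rfloor\}$.

(b) Take $d=1$, and let $q$ be the largest power of two below $m$, so that $q\ge\max\{4,m/2\}$. Put $\lambda=T/(m\varepsilon)\ge8$ and $h=\min\{T,\lfloor\frac m{24}\ln\lambda\rfloor\}$. Since $3\lambda/8\ge\sqrt\lambda$, inequality (4) holds. The claim follows from $(\ln2)/24>1/35$. If $h=0$, the claimed bound is below one, and Theorem 1 with $h=1$ suffices.

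(c) For large $T$, take $q=2$, $d=\lfloor\frac1{16}\log_2T\rfloor$ and $h=\lfloor\frac13\ln(3T/4)\rfloor$, which satisfies (4).

(d) Take $q=2$, $d=\lfloor\frac1{16}\log_2K\rfloor$ and $h=T$. Then (1) holds because $4e^{3/2}<18$. ∎

### B.3 Proof of Theorem 3

We use Nemirovski's inequality [25]: independent centered random vectors $Z_i\in\mathbb R^p$, with $p\ge3$, satisfy
$$\mathbb E\Big\|\sum_iZ_i\Big\|_\infty^2\le2e\ln p\,\sum_i\mathbb E\|Z_i\|_\infty^2 .$$
Write $|Z|=(\mathbb E\|Z\|_\infty^2)^{1/2}$.

**Error.** We show by backward induction on $t$ that, for all $H$ and $l$,
$$|\mathrm{Est}(t,H,l)-V_t(\cdot,H)|\le2^{T-t-l}.$$
This is immediate if $t=T$ or $l=0$. Otherwise, let $\kappa=2^{T-t-1}\ge1$.

The expectations of the tables telescope, giving
$$\mathbb E\hat Q(x,a)=\mathbb E\big[r_t(x,a,H')+\mathrm{Est}(t+1,H',l)(g_t(x,a,H'))\big].$$
By induction, $\|\mathbb E\hat Q-Q_t\|_\infty\le\kappa2^{-l}$.

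The induction hypothesis also gives $|D_j|\le3\kappa2^{-j}$ for $j\ge1$, and this holds for $j=0$ because $r_t\le1$. Hence $|D_j-\mathbb ED_j|\le6\kappa2^{-j}$. All tables are independent, so
$$|\hat Q-\mathbb E\hat Q|^2\le2e\ln(mK)\sum_{j=0}^l\frac{36\kappa^24^{-j}}{B\,5^{l-j}}\le\frac{360e\ln(mK)}B\,\kappa^24^{-l}\le\kappa^24^{-l}.$$
Therefore $|\hat Q-Q_t|\le2^{T-t-l}$. Maximizing over actions and clipping do not increase the error, which completes the induction.

Take $l=T+\lceil\log_2(2T/\varepsilon)\rceil$, so that the error is at most $\varepsilon/(2T)$ at every time. Markov's inequality for the squared error gives the estimation guarantee. The expected loss of greedy control is
$$\sum_t\mathbb E\big[V_t(X_t,H_t)-Q_t(X_t,A_t,H_t)\big]\le T\cdot2\cdot\frac{\varepsilon}{2T}=\varepsilon .$$

**Cost.** A call at time $t$ and level $l$ makes at most $(8B)^{T-t}8^l$ queries. Indeed, by induction it makes at most
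$$\sum_{j=0}^lB\,5^{l-j}\cdot3\,(8B)^{T-t-1}8^j\le(8B)^{T-t}8^l .$$
The total over $T$ decisions is at most $64T^4(64B)^T\varepsilon^{-3}$, which has the claimed form. ∎

### B.4 Proof of Theorem 4

Consider any process that pays one unit exactly when $X_T\ne\bot$, and let $e_t(x,a,x')=\mathbf 1[g_t(x,a,H_{t+1})=x']$. We maximize $\mathbb E\sum_{x\ne\bot}p_T(x)$ over variables in $[0,1]$, subject to $p_0(x)=\mathbf 1[x=x_0]$ and
$$\sum_af_t(x,a)=p_t(x),\qquad\sum_{x'}w_t(x,a,x')=f_t(x,a),$$
$$w_t(x,a,x')\le e_t(x,a,x'),\qquad p_{t+1}(x')=\sum_{x,a}w_t(x,a,x').$$
The variables $w_{t-1}$, $p_t$ and $f_t$ belong to stage $t$ and may depend on $H_t$. We reveal the inputs through extra variables that are set equal to their bits. Only right-hand sides are random, and every feasible partial solution extends.

The constraints force the mass $f_t(x,a)$ to move to $g_t(x,a,H_{t+1})$. Given a feasible solution, consider the policy that plays $a$ in state $x$ with probability $f_t(x,a)/p_t(x)$. Since actions do not affect inputs, induction gives $\Pr(X_t=x\mid H_T)=p_t(x)$. Conversely, a deterministic policy gives a feasible $0/1$ solution with the same value. The optimum is therefore $V^*$.

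**Part (a).** Use the estimation instances of Appendix B.1 with $k=d=r=1$ and $h=T$, and let $q$ be the least power of two with $q\ge3T/\eta$. By (2), the value is either $1$ or at most $3T/(2q)\le\eta$. One replay query supplies a conditional sample of all the right-hand sides. By Lemma 7, fewer than $2^T$ samples cannot distinguish the two cases.

**Part (b).** We reduce from deciding a quantified Boolean formula $\mathsf Q_1z_1\cdots\mathsf Q_nz_n\,\varphi$ with $\varphi$ in conjunctive normal form. We may assume that each variable occurs at most three times. To arrange this, replace each occurrence by a fresh innermost existential variable, and join each original variable and its copies in a cycle of implications.

*The polynomials.* Let $T=n(n+3)/2$, and choose $q$ as in part (a). Over $\mathbb F_q$, replace $\neg z_i$ by $1-z_i$ and a clause with literals $\ell_j$ by $1-\prod_j(1-\ell_j)$. Let $P_T$ be the product of the clause polynomials.

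For a polynomial $P$, let $P^0$ and $P^1$ be its restrictions to $z_i=0$ and $z_i=1$. Following [24], define
$$\forall_iP=P^0P^1,\qquad\exists_iP=1-(1-P^0)(1-P^1),\qquad L_iP=(1-z_i)P^0+z_iP^1 .$$
Let $O_0,\dots,O_{T-1}$ be the list $\mathsf Q_1,L_1,\mathsf Q_2,L_1,L_2,\dots,\mathsf Q_n,L_1,\dots,L_n$, and set $P_t=O_tP_{t+1}$.

The operator $L_i$ preserves values on Boolean points, makes the degree in $z_i$ at most one, and raises no other degree. Each quantifier is thus applied to a multilinear polynomial. It follows that every $P_t$ has degree at most three in each variable, and that $P_0$ is the truth value of the formula. Write $O_tP=\psi_t(P^0,P^1,z_{i_t})$, where $i_t$ is the index of the variable on which $O_t$ acts.

*The process.* The inputs are independent and uniform on $\mathbb F_q$. Let $z^0=0\in\mathbb F_q^n$, and obtain $z^{t+1}$ from $z^t$ by setting coordinate $i_t$ to $U_t$. Thus $z^t$ depends only on $H_t$.

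The controlled states are $\mathbb F_q\cup\{\bot\}$, with $x_0=1$ and $\bot$ absorbing. An action is a univariate polynomial $a$ of degree at most three. If $X_t=\psi_t(a(0),a(1),z^t_{i_t})$, the next state is $a(U_t)$, and otherwise it is $\bot$. In the last step, the result is also replaced by $\bot$ unless it equals $P_T(z^T)$.

Let $a_t^*$ be $P_{t+1}$ with every coordinate except $i_t$ fixed as in $z^t$. Then
$$\psi_t(a^*_t(0),a^*_t(1),z^t_{i_t})=P_t(z^t),\qquad a_t^*(U_t)=P_{t+1}(z^{t+1}).$$
If the formula is true, playing $a^*_t$ maintains $X_t=P_t(z^t)$, so $V^*=1$.

If the formula is false, then $X_0\ne P_0$. Whenever $X_t\ne P_t(z^t)$, an action that avoids $\bot$ differs from $a_t^*$, so it agrees with $a^*_t$ at $U_t$ with probability at most $3/q$. Hence $V^*\le3T/q\le\eta$.

*The explicit program.* There are $q+1$ states and $q^4$ actions, so the linear program above has polynomial size. Each input consists of $\log_2q$ fair bits. Each $e_t(x,a,x')$ is computed from the bits revealed so far by a Boolean circuit that can be built in polynomial time.

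Copy the input bits forward from stage to stage, and introduce one variable per gate. Encode $o=\neg u$ by $o=1-u$, and encode $o=u\wedge v$ by $o\le u$, $o\le v$, $o\ge u+v-1$ and $o\ge0$. These constraints force every gate to its correct value. Replace each $e_t(x,a,x')$ by the output variable of its circuit. The only random data left are the independent fair bits, and the optimum is still $V^*$. ∎

### B.5 Proof of Theorem 5

Take the control instances of Appendix B.1 with $k=d=r=1$ and a power of two $q\in[5h,10h)$. By (3), a planner with fewer than $2^h$ queries wins with probability at most $1/q+3h/(2q)\le1/2$, on average over the instances.

**One copy.** Form a layered directed graph with a node for each time and state, a node for each time, state and action, and a sink. At time $0$, keep only the initial state, which we call the root. At later times, omit $\bot$ and the unused guess.

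A state node leads to its action nodes through a binary tree. An action node points to the next state, as determined by $U_t$. In the last step, it points to the sink if it wins and has no successor otherwise. There are $M=O(hq^2)=O(h^3)$ nodes besides the sink.

Every node except the root is a resource of capacity one, and every node except the sink is an arrival. An arrival is adjacent to its own resource, if it has one, and to the resources of its successors. Nodes arrive layer by layer, and $U_t$ is revealed just before the action nodes of time $t$ arrive. The leaf label is revealed with the last input.

The optimal online policy matches all $M$ arrivals. It assigns each node on the winning path to its successor and every other node to its own resource.

Suppose an algorithm assigns a fraction $z(v,w)$ of arrival $v$ to resource $w$ and leaves a fraction $\delta_v$ unassigned. Put
$$c_v=\delta_v+\sum_{w\ne v}z(v,w).$$
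Then $c_{\rm root}=1$. For every other arrival, the capacity constraint gives $\sum_{u\ne v}z(u,v)\le1-z(v,v)=c_v$.

Start a token at the root. From $v$, move it to a successor $w$ with probability $z(v,w)/c_v$, and discard it with probability $\delta_v/c_v$. Given all the assignments, induction over the layers shows that the token visits $v$ with probability at most $c_v$. It therefore fails to reach the sink with probability at most $\mathbb E\sum_v\delta_v$.

The token chooses each action before the corresponding input is revealed, so it defines a planner for the control task. Each sample path costs one replay query. With fewer than $2^h$ sample paths, it follows that $\mathbb E\sum_v\delta_v\ge1/2$.

**Many copies.** Choose $h=\Theta(\varepsilon^{-1/3})$ with $M<1/(4\varepsilon)$. Let $\beta=\exp(c\varepsilon^{-1/3})$, with $c$ small enough that $M\beta<2^h$ for all sufficiently small $\varepsilon$. For any multiple $n$ of $M$, concatenate $n/M$ copies with disjoint resources.

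Each copy begins by revealing a fresh uniform tag from a set of size at least $4n\beta$. Every pair of a copy and a tag has its own independent secret and tree. A sample path contains one tag per copy, so with probability at least $3/4$, the realized tag of a copy has appeared in no earlier sample path. In that event, its secret and tree are independent of everything seen before, and the bound for one copy applies.

The expected unassigned mass is thus at least $\frac38\cdot\frac nM>\varepsilon n$, on average over the instances and hence for at least one of them. The optimal online policy matches all $n$ arrivals. ∎
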